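# Globally Convergent Solvers for Wyner Multi-View Learning in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and El Gamal introduced the representation form of Wyner multi-view learning and stated that an ADMM solver for it converges linearly near a local minimum. We give a solver whose guarantee refers to the *global* minimum and holds for every finite source, without smoothness or initialization assumptions. Its optimality gap decays at an explicit linear rate, down to the accuracy of an inner search step. Our main contribution is that this step needs no exhaustive search. For two views, with smaller alphabet size $d$ and multiplier $\gamma\ge1$, we find an $\epsilon$-optimal encoder in time $\exp(O(\gamma^2d^{1/\gamma}\log d/\epsilon))$, up to polynomial factors. For any number of views, with a total correlation penalty, we obtain the same exponent $1/\gamma$ in the support size, at a cost linear in the number of views. We also show that the linear rate stated for the ADMM solver can fail under its assumptions.

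## I. Introduction

Wyner's common information [2] is the least information that a variable $Z$ must carry about several sources to make them conditionally independent. In unsupervised multi-view learning, $Z$ represents what the views share. Replacing conditional independence by a penalty [3] leads to a non-convex problem over encoders, which Huang and El Gamal [1] call the representation form.

The existing solvers for this problem are local. A gradient method appears in [3]. The main theorem of [1], which builds on [6], states that an ADMM solver converges linearly near a local minimum when the two sub-objectives are smooth and weakly convex. That paper leaves open how the complexity scales with the number of views. Later work uses difference-of-convex iterations [4], [5], with convergence to stationary points. Recent rates for related information-theoretic problems depend on a Kurdyka–Łojasiewicz exponent [7]. On the negative side, Bruno and Vaccaro [8] proved that Wyner's common information is NP-hard to compute, and asked for algorithms with explicit error guarantees. The only global methods we know for the representation form discretize a probability simplex, at a cost at least exponential in the alphabet size.

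We replace the local guarantee of [1] by a global and non-asymptotic one. Theorem 1 gives a linear rate that depends only on the support size of the source. Theorem 2 bounds the total cost of reaching the global minimum within $\epsilon$. For two views and fixed $\epsilon$, this cost is subexponential for every fixed $\gamma>1$, and quasi-polynomial when $\gamma$ is of order $\log d$. For a fixed support size, a second implementation has cost polynomial in $\log(1/\epsilon)$, uniformly over sources.

Several ingredients are known. The convex reformulation follows Witsenhausen [9] and the dual theories of rate-distortion [10] and mixture likelihoods [11]. The outer loop is the ellipsoid method with generated constraints [12]. Enumerating sparse averages is Maurey's method [13], used algorithmically by Barman [14] and by Brandão and Harrow [15]; see also the subexponential algorithm for hypercontractive norms in [16]. In our setting Maurey's usual estimate gives the exponent $2/(1+\gamma)$. We lower it to $1/\gamma$ with a moment bound in the spirit of Rényi soft covering [17], and we extend the method to an unbounded number of views.

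*Notation.* The source $X=(X_1,\dots,X_V)$ has law $P$, whose support $\mathcal A$ has $N\ge2$ points. For an empirical distribution, $N$ is at most the number of samples. Symbols of probability zero are removed from the alphabets $\mathcal X_i$. We write $x_T$ for the views in $T\subseteq[V]$, and $(y,x_{-i})$ for $x$ with its $i$th entry replaced by $y$. Logarithms are natural unless a base is shown. Running times count arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$ on real numbers.

## II. The Mixture Form

For an encoder $W=P_{Z|X}$, the Lagrangian of the representation form [1, Lemma 2] is, up to an additive constant,

$$\mathcal L(W)=I(X;Z)+\sum_S\gamma_S\,I(X_S;X_{S^c}|Z). \tag{1}$$

The sum is over bipartitions of $[V]$, with $\gamma_S\ge0$ and $\Gamma:=\sum_S\gamma_S>0$. We also consider the total correlation penalty [3], [18],

$$\mathcal L(W)=I(X;Z)+\gamma\Big[\sum_{i=1}^VH(X_i|Z)-H(X|Z)\Big], \tag{2}$$

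for which we put $\Gamma:=\gamma>0$. For $V=2$ both reduce to $I(X_1,X_2;Z)+\gamma I(X_1;X_2|Z)$, the objective of the ADMM solver in [1]. Let $\mathcal L^*$ be the infimum over all encoders with a finite output alphabet of any size.

Substituting $H(X|Z)=H(X)-I(X;Z)$ gives, in both cases,

$$\mathcal L=(1+\Gamma)J-\Gamma H(X),\qquad J(W):=I(X;Z)+\sum_T\kappa_TH(X_T|Z). \tag{3}$$

For (1), $T$ runs over both sides of each bipartition with $\gamma_S>0$, and $\kappa_S=\kappa_{S^c}=\gamma_S/(1+\Gamma)$. For (2), $T$ runs over the singletons, each with weight $\kappa:=\gamma/(1+\gamma)$.

An *atom* is a vector $\ell\in[0,1]^{\mathcal A}$ of the form $\ell(x)=\prod_Tq_T(x_T)^{\kappa_T}$, where each $q_T$ is a probability distribution. The indicator of any point of $\mathcal A$ is an atom. For positive vectors $M,w$ on $\mathcal A$, define

$$f(M):=-\sum_xP(x)\log M(x),\qquad g(w):=\sum_xP(x)\log\frac{w(x)}{P(x)},$$

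and let $\Lambda(w)$ be the maximum of $\langle w,\ell\rangle$ over all atoms.

**Lemma 1.**

1. *If $M=\sum_z\pi_z\ell_z>0$ is a convex combination of atoms, then the encoder $W(z|x)=\pi_z\ell_z(x)/M(x)$ satisfies $J(W)\le f(M)$.*
2. *Every encoder $W$ and every $w>0$ satisfy $J(W)\ge g(w)-\log\Lambda(w)$.*

*Proof:* See Appendix A. ∎

All the non-convexity now lies in evaluating $\Lambda$. A *$\delta$-search* is a procedure that, given $w>0$, returns an atom $\ell$ with $\langle w,\ell\rangle\ge e^{-\delta}\Lambda(w)$.

Continuing the numbering of [1], we call the following method *Solver III*. It maintains a list of atoms $\mathcal C_k$ and an ellipsoid $E_k\subset\mathbb R^{\mathcal A}$. Initially, $\mathcal C_0$ holds the $N$ indicators and $E_0$ is the ball circumscribing $[0,1]^{\mathcal A}$. With $w$ the center of $E_k$, one iteration is:

1. If $w(x)\le0$ for some $x$, select the half-space $\{u:u(x)\ge w(x)\}$.
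2. Otherwise, run a $\delta$-search at $w$ and add its output $\ell$ to the list. If $\langle w,\ell\rangle>1$, select $\{u:\langle u-w,\ell\rangle\le0\}$. If not, select $\{u:\langle u-w,\nabla g(w)\rangle\ge0\}$.
3. Let $E_{k+1}$ be the smallest ellipsoid containing the selected half of $E_k$.

After $k$ iterations, let $M^k$ minimize the convex function $f$ over the convex hull of $\mathcal C_k$. The output $W^k$ is the corresponding encoder from Lemma 1.

**Theorem 1.** *For every source, every $V\ge2$, either Lagrangian with any multipliers, and all $\delta\ge0$ and $k\ge0$,*

$$\mathcal L(W^k)-\mathcal L^*\le(1+\Gamma)\Big[\delta+2N^2\exp\Big(-\frac{k}{2N(N+1)}\Big)\Big]. \tag{4}$$

*Proof:* See Appendix B. ∎

With exact searches, the objective therefore converges linearly to its global minimum. It remains to bound the cost of a search.

## III. The Search Step

We begin with two views, labeled so that $d:=|\mathcal X_1|\le|\mathcal X_2|$. Since $I(X;Z)+I(X_1;X_2|Z)\ge I(X_1;X_2)$, a constant $Z$ is optimal when $\gamma\le1$. We may therefore assume $\gamma\ge1$. We extend $w$ by zero outside $\mathcal A$.

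The construction is motivated as follows. Appending $X_1$ to an optimal $Z$ cannot lower the Lagrangian, so $\gamma I(X_1;X_2|Z)\le H(X_1|Z)\le\log d$. Soft covering then suggests that about $d^{1/\gamma}$ symbols of the first view determine the conditional law of the second.

For each $(x^1,\dots,x^m)\in\mathcal X_1^m$, compute

$$\hat q_2(y)\propto\Big[\sum_{j=1}^mw(x^j,y)\Big]^{1+\gamma},\qquad \hat q_1(x)\propto\Big[\sum_yw(x,y)\,\hat q_2(y)^\kappa\Big]^{1+\gamma}, \tag{5}$$

and return the best resulting atom. Each candidate is one round of alternating maximization, as in Boyd's power method [19], from a sparse starting point.

**Lemma 2.** *For $V=2$ and $\gamma\ge1$, procedure (5) is a $\delta$-search with $(1+\gamma)\delta=\gamma^2d^{1/\gamma}/m$.*

For many views, sampling each view separately would put $V$ in the exponent. Two facts avoid this. An optimal atom draws almost all of its value from a Hamming ball of logarithmic radius, and a single sample can serve all views at once.

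**Lemma 3.** *For (2) with $\gamma\ge1$, any $V$, and $0<\delta\le1$, there is a deterministic $\delta$-search with running time*

$$V\exp\big(O\big(\gamma^2N^{1/\gamma}\delta^{-3}\log^5(2\gamma N/\delta)\big)\big).$$

For very small $\delta$, a standard combination of Taylor approximation and real algebraic geometry is faster.

**Lemma 4.** *For (1) with $n_\gamma$ nonzero multipliers and $0<\delta\le1$, there is a deterministic $\delta$-search with running time $n_\gamma V\,(N\log(2N/\delta))^{O(N)}$.*

These three lemmas are proved in Appendix C. Together with Theorem 1, they give our main result.

**Theorem 2.** *Let $P$ be any finite source and $0<\epsilon\le1$. Solver III deterministically finds an encoder with $\mathcal L(W)\le\mathcal L^*+\epsilon$ within the following times, where all implied constants are absolute.*

*(a) For two views and $\gamma\ge1$:*
$$d^{\,m}\operatorname{poly}(N,m),\qquad m=\big\lceil2\gamma^2d^{1/\gamma}/\epsilon\big\rceil.$$

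*(b) For (2), any number of views and $\gamma\ge1$:*
$$V\exp\big(O\big(\gamma^5N^{1/\gamma}\epsilon^{-3}\log^5(2\gamma N/\epsilon)\big)\big).$$

*(c) For (1), any number of views and any multipliers:*
$$n_\gamma V\,\big(N\log(2N(1+\Gamma)/\epsilon)\big)^{O(N)}.$$

*Proof:* See Appendix C-E. ∎

We add two comments on the multi-view case.

1. For a given support size, (b) is linear in $V$ and has no enumeration of bipartitions. This addresses the scaling question of [1] for the penalty (2). For $V\ge3$ that penalty differs from (1), for which we prove only (4) and (c).

2. The bracket in (2) bounds every $I(X_S;X_{S^c}|Z)$ from above. Also $\mathcal L^*\le C_W\le\log N$, where $C_W$ is Wyner's common information of the $V$ views. Given $0<\theta\le1$, take $\gamma=(1+\log N)/\theta$ in (b). The output then satisfies $I(X;Z)\le C_W+\epsilon$ and $I(X_S;X_{S^c}|Z)\le\theta$ for all $S$. The time is $V\exp(\operatorname{poly}(\log N,1/\theta,1/\epsilon))$.

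## IV. Comparison with the ADMM Solver

The ADMM solver of [1], called Solver II there, has much cheaper iterations. Its analysis yields stationary points, however, and stationarity does not bound the optimality gap. For example, the encoder that outputs a uniform label independent of $X$ is always stationary. On the noise-free data set of [1] its value is $\gamma\log8$, whereas the hidden label achieves $\log8$.

The linear rate of Solver II also needs a further hypothesis. Assumption 1 of [1] requires smooth and weakly convex sub-objectives $F$ and $G$, a stationary point, and a sufficiently large penalty $c$.

**Proposition 1.** *There are $F,G:\mathbb R\to\mathbb R$ satisfying Assumption 1 of [1] such that $F+G$ has the unique minimizer $0$, and Solver II satisfies $|p^k|=\Theta(k^{-1/2})$ whenever $p^1\ne0$ is small. They are the sub-objectives of [1] for a binary source, restricted to a one-parameter family of encoders.*

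*Proof:* See Appendix B-C. ∎

The bound (4) holds on this source as on every other.

## V. Conclusion

The representation form can be solved to global optimality on every finite source, at an explicit linear rate in the number of searches. For two views and fixed accuracy, the total cost is subexponential for every fixed nontrivial multiplier. With the total correlation penalty and a fixed $\gamma>1$, it is subexponential in the support size and linear in the number of views. These guarantees concern the objective value, and they leave the number of labels free. We do not know whether the exponent $1/\gamma$ is optimal, or whether it extends to (1) for $V\ge3$.

## Appendix A: Proof of Lemma 1

Take an encoder $W$, weights $\pi$, and atoms $\ell_z$ built from distributions $q_{T,z}$. Put $M=\sum_z\pi_z\ell_z$ and $W'(z|x)=\pi_z\ell_z(x)/M(x)$. Expanding $\mathbb E\log\frac{W(Z|X)}{\pi_Z\ell_Z(X)}$ in two ways gives

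$$
\begin{aligned}
&J(W)+D_{KL}[P_Z\|\pi]+\sum_T\kappa_T\,\mathbb E_Z D_{KL}[P_{X_T|Z}\|q_{T,Z}]\\
&\qquad=f(M)+\mathbb E_XD_{KL}[W(\cdot|X)\|W'(\cdot|X)].
\end{aligned}
$$

Choosing $W=W'$ proves the first claim.

For the second, choose $\pi=P_Z$ and $q_{T,z}=P_{X_T|Z=z}$. Then $M>0$ on $\mathcal A$ and $J(W)\ge f(M)$. By Jensen's inequality,

$$g(w)-f(M)=\sum_xP(x)\log\frac{w(x)M(x)}{P(x)}\le\log\langle w,M\rangle\le\log\Lambda(w).\qquad∎$$

## Appendix B: Convergence Analysis

### A. Preliminaries

We use three published facts.

**Fact 1** ([12]; [20, Sec. 2.2]). In $\mathbb R^N$ with $N\ge2$, the smallest ellipsoid containing half of an ellipsoid $E$ has volume at most $e^{-1/(2(N+1))}\operatorname{vol}(E)$. It can be computed in $O(N^2)$ operations.

**Fact 2** ([20, Sec. 2.2]). A convex function with values in $[0,B]$ on a regular simplex with $n$ vertices can be minimized within $\tau$ using $\operatorname{poly}(n,\log(2+B/\tau))$ operations and evaluations of the function and its gradient.

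**Fact 3** ([21]). Feasibility of $s$ polynomial inequalities of degree at most $n$ in $N$ real variables can be decided with $(sn)^{O(N)}$ operations.

### B. Convergence Proof for Solver III

Let $J^*=\inf_WJ(W)\ge0$, and define

$$\mathcal U:=\{u>0:\ \langle u,\ell\rangle\le1\text{ for all }\ell\in\mathcal C_k,\ \ g(u)>J^*+\delta\}.$$

We first show that $\mathcal U\subseteq E_k$. Since the list contains the indicators, $\mathcal U\subseteq[0,1]^{\mathcal A}\subseteq E_0$. The half-space selected when $w(x)\le0$ contains $\mathcal U$, and so does the one selected when $\langle w,\ell\rangle>1$. In the remaining case $\Lambda(w)\le e^\delta$, so Lemma 1 gives $g(w)\le J^*+\delta$. By concavity, every $u\in\mathcal U$ then satisfies

$$\langle u-w,\nabla g(w)\rangle\ge g(u)-g(w)>0.$$

Thus no iteration removes a point of $\mathcal U$.

Put $\Delta:=f(M^k)-J^*-\delta$, and suppose that $\Delta>0$. Let $\bar w(x):=P(x)/M^k(x)$, so that $g(\bar w)=f(M^k)$. First-order optimality of $M^k$ in the direction $\ell-M^k$ gives $\langle\bar w,\ell\rangle\le1$ for every $\ell\in\mathcal C_k$.

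For $0<t<1-e^{-\Delta}$, consider the cube $(1-t)\bar w+t[0,1/N]^{\mathcal A}$. Its points satisfy the linear constraints of $\mathcal U$, because atoms have entries at most one. They also satisfy $g\ge g(\bar w)+\log(1-t)>J^*+\delta$. Hence the cube lies in $E_k$.

The cube contains a ball of radius $t/(2N)$, and $E_0$ has radius $\sqrt N/2$. Comparing volumes by Fact 1 and letting $t\uparrow1-e^{-\Delta}$, we obtain

$$1-e^{-\Delta}\le N^{3/2}e^{-k/(2N(N+1))}.$$

The vector $P$ is a mixture of indicators, so $\Delta\le f(P)\le\log N$. Using $\Delta\le(1+\Delta)(1-e^{-\Delta})$ and $1+\log N\le2\sqrt N$, we conclude that

$$f(M^k)-J^*\le\delta+2N^2e^{-k/(2N(N+1))}. \tag{6}$$

This also holds when $\Delta\le0$. Lemma 1 and (3) now give (4). ∎

### C. Proof of Proposition 1

Let $X_1,X_2$ be uniform bits that agree with probability $3/4$, and let $\gamma=2$. For $p\in\mathbb R$, define a binary $Z$ as follows. If $X_1\ne X_2$, then $Z$ is uniform. Otherwise $Z=X_1$ with probability $(1+\tanh p)/2$.

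A bit of bias $\omega$ has entropy $\log2-\psi(\omega)$, where $\psi(\omega)=\sum_{j\ge1}\omega^{2j}/(2j(2j-1))$. Up to constants, the sub-objectives of [1] are therefore

$$F(p)=\tfrac94\psi(\tanh p),\qquad G(p)=-4\psi(\tfrac34\tanh p).$$

Both have bounded second derivatives, and both are stationary at $0$. So Assumption 1 holds for large $c$.

As a series in $\tanh p$, the sum $F+G$ has no quadratic term, and all its higher even coefficients are positive. Thus $0$ is its unique minimizer, and $(F+G)(p)=\frac{21}{256}p^4+O(p^6)$.

For $k\ge1$, the optimality conditions of Solver II given in [1] are

$$\nu^k=-F'(p^k),\qquad G'(q^k)=\nu^k+c(p^k-q^k),\qquad \nu^{k+1}=\nu^k+c(p^{k+1}-q^k).$$

By the mean value theorem, there are points $\zeta,\zeta'$ with

$$(c+G''(\zeta))(q^k-p^k)=-(F+G)'(p^k),\qquad (c+F''(\zeta'))(p^{k+1}-p^k)=c(q^k-p^k).$$

For small $|p^k|$ this gives $p^{k+1}=p^k-a_k(p^k)^3$, with $a_k$ between two positive constants. The iterates therefore stay small and nonzero, and the increments of $(p^k)^{-2}$ lie between two positive constants. Hence $|p^k|=\Theta(k^{-1/2})$. ∎

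## Appendix C: Analysis of the Search Step

### A. Preliminaries

In Parts A–C we consider (2) with $\gamma\ge1$. Atoms then have the form $q(x)^\kappa$ for a product distribution $q=\prod_iq_i$. By Hölder's inequality, for a nonzero vector $v\ge0$,

$$\max_{q_i}\sum_yv(y)q_i(y)^\kappa=\|v\|_{1+\gamma}, \tag{7}$$

and the maximum is attained only at $q_i\propto v^{1+\gamma}$.

Let $q$ attain $\Lambda=\Lambda(w)$, and write $q_{-i}=\prod_{l\ne i}q_l$. Applying (7) to view $i$ gives

$$\sum_{x_{-i}}w(y,x_{-i})\,q_{-i}(x_{-i})^\kappa=\Lambda\,q_i(y)^{1/(1+\gamma)}\quad\text{for all }y. \tag{8}$$

In particular, the distribution $\mu:=wq^\kappa/\Lambda$ has marginals $q_i$. We also have $w\le\Lambda$, since indicators are atoms.

**Lemma 5.** *Let $\xi_1,\dots,\xi_m\ge0$ be conditionally i.i.d. given a variable $U$, with $\mathbb E[\xi_1|U]=1$ and $\mathbb E\xi_1^{1+\gamma}\le D$. Put $R=\frac1m\sum_j\xi_j$, $\eta=D^{1/\gamma}/m$, and $t=(\mathbb ER^\gamma)^{1/\gamma}\ge1$. Then*

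$$\mathbb ER^{1+\gamma}\le(t+\eta)^\gamma. \tag{9}$$

*If $\gamma^2\eta\le1$, then also*

$$\mathbb E|R^{1+\gamma}-1|\le4\gamma\sqrt\eta. \tag{10}$$

*Proof:* Define a new probability measure by $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\xi_1\,\cdot\,]$. By symmetry, $\mathbb ER^{1+\gamma}=\tilde{\mathbb E}R^\gamma$. The variable $R_0=R-\xi_1/m$ has the same law under both measures, by conditional independence and $\mathbb E[\xi_1|U]=1$. Moreover $R_0\le R$ and $\tilde{\mathbb E}\xi_1^\gamma\le D$. Minkowski's inequality gives

$$A:=(\mathbb ER^{1+\gamma})^{1/\gamma}\le(\tilde{\mathbb E}R_0^\gamma)^{1/\gamma}+\tfrac1m(\tilde{\mathbb E}\xi_1^\gamma)^{1/\gamma}\le t+\eta,$$

which is (9).

Jensen's inequality under the measure with density $R$ gives $\mathbb ER^\gamma\le A^{\gamma-1}$. Therefore

$$t\le A^{1-1/\gamma}\le\tfrac1\gamma+\big(1-\tfrac1\gamma\big)A.$$

Together with $A\le t+\eta$, this yields $A\le1+\gamma\eta$, so $\mathbb ER^{1+\gamma}\le e^{\gamma^2\eta}$.

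Next, $\mathbb E(R-1)^2\le\tilde{\mathbb E}\xi_1/m\le\eta$, so $2\,\mathbb E(1-R)_+=\mathbb E|R-1|\le\sqrt\eta$. Since $(1-R^{1+\gamma})_+\le(1+\gamma)(1-R)_+$,

$$
\begin{aligned}
\mathbb E|R^{1+\gamma}-1|&=\mathbb ER^{1+\gamma}-1+2\,\mathbb E(1-R^{1+\gamma})_+\\
&\le e^{\gamma^2\eta}-1+2\gamma\sqrt\eta\le4\gamma\sqrt\eta.\qquad∎
\end{aligned}
$$

### B. Proof of Lemma 2

The procedure is unchanged by scaling $w$, so assume $\Lambda=1$. Let $(q_1,q_2)$ be optimal, and put

$$v(y):=\sum_xw(x,y)q_1(x)^\kappa,\qquad s:=\sum_xq_1(x)^\kappa\le d^{1/(1+\gamma)}.$$

By (8), $q_2=v^{1+\gamma}$. Applying (7) with a point mass in the first view shows that $\sum_yw(x,y)^{1+\gamma}\le1$ for every $x$.

Draw $x^1,\dots,x^m$ i.i.d. from $q_1^\kappa/s$, and independently draw $U\sim q_2$. Set $\xi_j=s\,w(x^j,U)/v(U)$. Then $\mathbb E[\xi_j|U]=1$ and

$$\mathbb E\xi_1^{1+\gamma}\le s^{1+\gamma}\,\mathbb E\sum_yw(x^1,y)^{1+\gamma}\le d.$$

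So Lemma 5 applies with $D=d$. Here $R=\hat v(U)/v(U)$, where $\hat v=\frac sm\sum_jw(x^j,\cdot)$. Almost surely, $\hat v$ vanishes wherever $v$ does.

Let $\rho$ be the value of the atom returned. The candidate (5) has $\hat q_2\propto\hat v^{1+\gamma}$, and by (7) it is at least as good as the pair $(q_1,\hat q_2)$. Thus, almost surely,

$$\rho\ge\frac{\sum_yv(y)\hat v(y)^\gamma}{\big(\sum_y\hat v(y)^{1+\gamma}\big)^\kappa}=\frac{\mathbb E_UR^\gamma}{(\mathbb E_UR^{1+\gamma})^\kappa}.$$

Multiply by the denominator and average over the sample. Jensen's inequality, (9), and $t\ge1$ give

$$t^\gamma\le\rho\,(\mathbb ER^{1+\gamma})^\kappa\le\rho\,(t+\eta)^{\gamma\kappa}\le\rho\,t^\gamma e^{\gamma\kappa\eta}.$$

Hence $\rho\ge e^{-\delta}$ with $\delta=\gamma\kappa\,d^{1/\gamma}/m$, as claimed. ∎

### C. Proof of Lemma 3

Set $\sigma=\delta/6$ and

$$h=\Big\lceil\log_2\frac{N^2}{\sigma}\Big\rceil,\quad m=\Big\lceil\frac{64\gamma^2h^2N^{1/\gamma}}{\sigma^2}\Big\rceil,\quad \tau=\frac{\sigma}{4h},\quad B=\log(8mN^2h).$$

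*Step 1: Reduction to a Hamming ball.* Let $q$ be optimal, and let $x^0$ be a most likely point of $\mu$. Since $\mu\le q^\kappa\le q^{1/2}$, we have $q(x^0)\ge N^{-2}$. Whenever $x_i\ne x_i^0$, we have $q_i(x_i)q_i(x_i^0)\le1/4$. So a point $x$ at Hamming distance more than $h$ from $x^0$ satisfies $q(x)\le N^24^{-h}$, and hence $\mu(x)\le N2^{-h}$. These points have total $\mu$-mass at most $\sigma$. Setting $w$ to zero outside

$$\mathcal B:=\{x\in\mathcal A:\operatorname{dist}(x,x^0)\le h\}$$

therefore preserves at least a fraction $1-\sigma$ of $\Lambda$.

The search tries every $x^0\in\mathcal A$. For each, it restricts $w$ to $\mathcal B$ and rescales it so that $\max w=1$. It assigns point masses to the views that are constant on $\mathcal B$ and removes those views. It also removes the symbols that do not occur in $\mathcal B$. These removals do not change the maximum.

From now on, $w,\Lambda,q,\mu$ refer to this reduced problem. In particular, $1\le\Lambda\le N^{1/(1+\gamma)}$. Let $\mathcal I$ be the set of remaining pairs $(i,y)$ with $y\ne x_i^0$. There are at most $Nh$ such pairs, and at most $Nh$ remaining views. Let $\mathcal N$ be the set of points of the reduced product alphabet within distance one of $\mathcal B$. Then $|\mathcal N|\le N(1+Nh)\le2N^2h$.

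*Step 2: The candidates.* A *seed* consists of a point $x\in\mathcal N$, a number $b_0\in\tau\mathbb Z$ with $|b_0|\le B+1$, and a nonnegative number $b_i\in\tau\mathbb Z$ for each remaining view, with $\sum_{i\ge1}b_i\le B$. For every list of at most $m$ seeds, compute

$$\tilde q_i(y)=\Big[\frac1m\sum_{\text{seeds}}w(y,x_{-i})\,e^{(b_0-b_i)/(1+\gamma)}\Big]^{1+\gamma},\qquad(i,y)\in\mathcal I. \tag{11}$$

Convert $\tilde q_i$ into a distribution $\hat q_i$ as follows. If its entries sum to at most one, place the remaining mass on $x_i^0$. Otherwise, normalize them and give $x_i^0$ mass zero. The search returns the candidate $\hat q=\prod_i\hat q_i$ that is best for the original weight vector.

Put $\lambda=\log(2\gamma N/\delta)$, so that $h$ and $B$ are $O(\lambda)$. The number of seeds is at most

$$2N^2h\,\big(2(B+1)/\tau+1\big)(Nh+1)^{B/\tau}=\exp\big(O(\lambda^3/\delta)\big).$$

Since $m=O(\gamma^2N^{1/\gamma}\lambda^2/\delta^2)$ and each candidate costs $V\operatorname{poly}(N,m)$, the running time is as claimed.

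*Step 3: Some candidate is close to $q$.* Define

$$\operatorname{err}(\tilde q):=\sum_{(i,y)\in\mathcal I}|\tilde q_i(y)-q_i(y)|.$$

On the support of $q$, put $r:=\mu/q=w\,q^{-1/(1+\gamma)}/\Lambda$. Because $\mu$ has marginals $q_i$ and is supported on $\mathcal B$,

$$\sum_{(i,y)\in\mathcal I}q_i(y)=\mathbb E_\mu\operatorname{dist}(X,x^0)\le h.$$

Let $U=(i,y)\in\mathcal I$ with probability $q_i(y)/h$, and let $U=*$ with the remaining probability. Independently, draw $x^1,\dots,x^m$ i.i.d. from the product distribution $q$. Put $\xi_j=r(y,x^j_{-i})$ if $U=(i,y)$, and $\xi_j=1$ if $U=*$.

By (8), $\mathbb E[\xi_j|U]=1$. Since $q\,r^{1+\gamma}=(w/\Lambda)^{1+\gamma}\le1$ on the support of $q$,

$$\mathbb E\xi_1^{1+\gamma}\le1+\frac1h\sum_{x\in\mathcal B}\operatorname{dist}(x,x^0)\le N.$$

So Lemma 5 applies with $D=N$, and our choice of $m$ gives $4h\gamma\sqrt\eta\le\sigma/2$.

For each sampled point $x$, first use the unrounded numbers

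$$b_i=-\log q_i(x_i),\qquad b_0=-\log q(x)-(1+\gamma)\log\Lambda.$$

Sampled points outside $\mathcal N$ contribute zero to (11) and may be dropped. If $q_i(y)>0$, then (11) equals $q_i(y)R^{1+\gamma}$, with $R$ evaluated at $U=(i,y)$. If $q_i(y)=0$, then (11) vanishes almost surely, by (8). Thus (10) gives

$$\mathbb E\operatorname{err}(\tilde q)=h\,\mathbb E|R^{1+\gamma}-1|\le\sigma/2.$$

By Markov's inequality, $\operatorname{err}(\tilde q)\le\sigma$ with probability at least $1/2$. The probability that some sampled point lies in $\mathcal N$ and has $q(x)<e^{-B}$ is at most $m|\mathcal N|e^{-B}\le1/4$. We can therefore fix a sample with error at most $\sigma$ and with no such point.

Its retained points satisfy $\sum_{i\ge1}b_i\le B$ and $-\log N\le b_0\le B$. Rounding these numbers down to multiples of $\tau$ produces valid seeds. It changes each value (11) by a factor in $[e^{-\tau},e^\tau]$, which adds at most $(e^\tau-1)(h+\sigma)\le4\tau h=\sigma$ to the error. Hence some candidate has $\operatorname{err}(\tilde q)\le2\sigma$.

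*Step 4: This candidate is nearly optimal.* In both cases of the conversion in Step 2, the total variation distance satisfies

$$\operatorname{TV}(\hat q_i,q_i)\le\sum_{y\ne x_i^0}|\tilde q_i(y)-q_i(y)|.$$

In the first case, the error at $x_i^0$ is at most the sum of the other errors. In the second, $\hat q_i\le\tilde q_i$ away from $x_i^0$ and $\hat q_i(x_i^0)=0$, which bounds $\sum_y(\hat q_i(y)-q_i(y))_+$.

Using once more that $\mu$ has marginals $q_i$,

$$
\frac{\langle w,\hat q^{\,\kappa}\rangle}{\Lambda}\ge\mathbb E_\mu\prod_i\min\Big\{1,\frac{\hat q_i(X_i)}{q_i(X_i)}\Big\}\ge1-\sum_i\operatorname{TV}(\hat q_i,q_i)\ge1-2\sigma.
$$

Together with Step 1, the returned atom achieves at least a fraction $(1-\sigma)(1-2\sigma)\ge1-\delta/2\ge e^{-\delta}$ of the original maximum. ∎

### D. Proof of Lemma 4

Scale $w$ so that $\max w=1$, which gives $1\le\Lambda\le N$. Put $\tau=\delta/20$ and $B=\log(N/\tau)$. For (1), the weights satisfy $\sum_T\kappa_T<2$.

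For $u\in\mathbb R^{\mathcal A}$, form an atom $\ell$ from the marginals of the distribution proportional to $e^u$, and let $\phi(u)=\langle w,\ell\rangle$. The function $\log\phi$ is $4$-Lipschitz in the sup norm.

Let $\ell^*$ be an optimal atom, built from distributions $q_T$, and put $\mu=w\ell^*/\Lambda$. By Jensen's inequality, the atom built from the marginals $\mu_T$ has value at least $\Lambda\exp(\sum_T\kappa_TD_{KL}[\mu_T\|q_T])\ge\Lambda$. Replacing $\mu$ by $(1-\tau)\mu+\tau/N$ shows that the maximum of $\phi$ on $[-B,0]^{\mathcal A}$ is at least $(1-2\tau)\Lambda$.

Cover this box by $O(B)^N$ cubes of radius $1/8$. Under a complex perturbation of a cube's center of sup norm at most $1/4$, every partial sum of the terms $e^{u(x)}$ is multiplied by a number within distance $1/2$ of one. Hence $\phi$ extends holomorphically to this polydisc, with $|\phi|\le3^2\Lambda$.

By Cauchy's estimates along complex lines through the center, the Taylor polynomial of degree $n=\lceil\log_2(9/\tau)\rceil$ approximates $\phi$ within $\tau\Lambda$ on the cube. Truncated power series arithmetic computes this polynomial in $n_\gamma V(Nn)^{O(N)}$ operations.

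Using Fact 3, bisect first on the value of the polynomial and then on the coordinates. In each cube, this locates, within distance $\tau$, a point at which the polynomial is within $\tau$ of its maximum. The best point found over all cubes satisfies

$$\phi\ge e^{-4\tau}(1-5\tau)\Lambda\ge e^{-\delta}\Lambda.$$

Each cube needs $O(N\log(N/\tau))$ feasibility tests, which gives the stated running time. ∎

### E. Proof of Theorem 2

Take $\delta=\epsilon/(2(1+\Gamma))$. By (6), after $k=O(N^2\log(N/\delta))$ iterations we have $f(M^k)\le J^*+3\delta/2$.

It suffices to compute the final weights approximately. Let $n\le N+k$ be the length of the list, and put $\tau=\delta/6$. Restricting the weights to $\pi_z\ge\tau/n$ raises the minimum of $f$ by at most $-\log(1-\tau)\le2\tau$. On this smaller simplex, $0\le f\le\log(n/\tau)$, because the list contains the indicators. Fact 2 therefore gives, in time $\operatorname{poly}(N,\log(1/\delta))$, a mixture $M$ with

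$$f(M)\le f(M^k)+3\tau\le J^*+2\delta.$$

By Lemma 1 and (3), its encoder satisfies $\mathcal L\le\mathcal L^*+\epsilon$. Implementing the at most $k$ searches by Lemmas 2, 3 and 4 gives (a), (b) and (c), respectively. ∎
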